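# The Sample Size Needed for Learning with a General Loss Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the decision theoretic model of learning, finite capacity is sufficient for learnability but not necessary. We introduce a combinatorial dimension that determines the exact limit of the minimax regret, and hence characterizes learnability, for every hypothesis space and every bounded loss whose decision space is totally bounded. For finite loss matrices we also determine how fast this limit is approached. The rate is governed by a second integer, the tie dimension $t$. If $t\ge1$, the number of examples needed to come within $\epsilon$ of the limit is $\Theta(t/\epsilon^2)$ as $\epsilon\to0$, with constants depending only on the loss. If $t=0$, then $O(\epsilon^{-1}\log^3(1/\epsilon))$ examples suffice. No hypothesis space has a rate in between.

## 1 Introduction

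Haussler [16] extended the PAC model so that the user may specify any bounded loss function. He bounded the sufficient sample size in terms of the capacity of the hypothesis space, and left lower bounds for later work.

Capacity cannot supply these lower bounds in general. A learner may be able to take an action that does as well as several competing hypotheses at once, for instance by abstaining or by naming a list of labels. It then has no need to tell those hypotheses apart. Necessary and sufficient conditions have therefore been developed separately for different families of losses. Here we give one condition for all totally bounded decision spaces, and we classify the rates for all finite decision problems.

### 1.1 The model

Let $X$ be an instance space, $Y$ an outcome space, $A$ a decision space, and $l:Y\times A\to[0,1]$ a loss. Let $H$ be any nonempty set of functions from $X$ into $A$. As in [16], we give $A$ the pseudo metric
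$$\rho_l(a,a')=\sup_y|l(y,a)-l(y,a')|.$$
It is totally bounded if $A$ or $Y$ is finite, and also for Lipschitz losses on bounded subsets of $\Re^k$.

A *mixed action* is a finitely supported distribution on $A$. We extend $l$ linearly to distributions in both arguments. A *rule* $g$ assigns a mixed action to each instance, and $\mathbf{er}_P(g)=\mathbf E\,l(y,g(x))$. A learner maps $m$ independent examples from $P$ to a rule $\hat g$, which need not belong to $H$. The *minimax regret* is
$$R_m=\inf_{\text{learners}}\ \sup_P\Big(\mathbf E\,\mathbf{er}_P(\hat g)-\inf_{h\in H}\mathbf{er}_P(h)\Big).$$
It is nonincreasing in $m$ and may be negative. We call $H$ *learnable* if $\lim R_m\le0$.

To avoid permissibility conditions, we let $P$ range over finitely supported distributions. A measurable learner that meets a regret bound for these meets it for all $P$, as one sees by drawing its examples from the empirical distribution of a much larger sample.

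### 1.2 Summary of the results

Theorem 1 shows that $R_m$ converges to the scale $\gamma^*$ at which a dimension $\mathbf{fit}_\gamma(H)$ becomes finite. Theorem 2, our main result, shows that for a finite loss matrix $R_m-\gamma^*$ has asymptotic order $\sqrt{t/m}$ when $t\ge1$, and is $O(\log^3m/m)$ when $t=0$. Neither theorem assumes anything about $H$, not even that it is learnable.

### 1.3 Earlier work

Learnability has been characterized for binary classification [8], multiclass classification [7, 11], standard regression losses [2, 5], partial concepts [3] and list prediction [12]. The optimal scale for real-valued classes is treated in [1], and optimal binary risk bounds in [19].

The closest predecessor of Theorem 1 is the work of Bressan et al. [10], who use shattering by sets of labels to determine the attainable cost-sensitive errors in the realizable setting. Theorem 2 extends two phenomena known for particular losses. The Natarajan dimension governs the $1/\epsilon^2$ term in multiclass learning [13], and abstention gives fast rates without noise conditions [9]. Audibert [4] studies rates under general losses, chiefly for finite $H$. Our classification is similar in spirit to that of finite partial monitoring games [6], where the difficulty comes from limited feedback rather than from a hypothesis space.

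We borrow several techniques. The counting of shattered sets adapts the disambiguation argument of [3]. Random covers that work for each hypothesis separately come from [18]. We also use boosting [15], the swapping argument of [16], exponential weights [22], and a hybrid argument like that of [14].

Sections 2–4 prove Theorem 1, and sections 5–7 prove Theorem 2. The letter $C$ denotes an absolute constant that may change from line to line.

## 2 The fitting dimension

For a finitely supported distribution $p$ on $Y$, let $b(p)=\inf_a l(p,a)$ be its Bayes risk.

**Definition 1** A *profile* is a function $f:Y\to\Re$. Its *advantage* is
$$\mathbf{adv}(f)=\sup_p\,(b(p)-\mathbf E_pf).$$
We say $H$ *fits* $(x_1,f_1),\dots,(x_N,f_N)$ if for every $(y_1,\dots,y_N)\in Y^N$ there is $h\in H$ with
$$l(y_i,h(x_i))\le f_i(y_i)\quad\text{for all } i.$$
Instances may be repeated. The *fitting dimension* $\mathbf{fit}_\gamma(H)$ is the supremum of the lengths of fitted sequences whose profiles all have advantage greater than $\gamma$. Let
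$$\gamma^*=\inf\{\gamma:\mathbf{fit}_\gamma(H)<\infty\}\in[-1,1].$$

A value $f(y)=1$ imposes no constraint. For the binary discrete loss, fitting the zero profile is ordinary shattering. For the absolute loss, fitting profiles with $f(0)=r-\gamma$, $f(1)=1-r-\gamma$ and $f=1$ elsewhere is fat shattering with margin $\gamma$.

**Lemma 1** *If $\mathbf{fit}_\gamma(H)\ge N\ge1$, then $R_m\ge\gamma-m/N$. In particular, $R_m\ge\gamma^*$ for all $m$.*

Proof. Take a fitted sequence and distributions $p_i$ with $b(p_i)-\mathbf E_{p_i}f_i>\gamma$. Draw $y_i\sim p_i$ independently, and let $P$ choose $(x_i,y_i)$ for a uniformly random $i$. Some hypothesis has error at most $\frac1N\sum f_i(y_i)$. If index $i$ is not sampled, the learner's expected loss there is at least $b(p_i)$. Each index is sampled with probability at most $m/N$. Averaging over the $y_i$ gives the result. □

## 3 Covering a hypothesis space by safe lists

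In this section $|A|=K<\infty$, $|\gamma|\le1$, and $d=\max(1,\mathbf{fit}_\gamma(H))$ is finite.

**Definition 2** For nonempty $B\subseteq A$, let $f_B(y)=\min_{a\in B}l(y,a)$. We call $B$ a *safe list* if $\mathbf{adv}(f_B)\le\gamma$. The empty list is also called safe.

Subsets of safe lists are safe. Each singleton $\{h(x)\}$ with $h\in H$ is safe, since otherwise repeating $x$ would make the dimension infinite. By the minimax theorem, for each safe $B$ there is a mixed action $q_B$ with
$$l(y,q_B)\le l(y,a)+\gamma\qquad\text{for all }y\in Y,\ a\in B.\tag{1}$$
A *list function* $L$ assigns a safe list to each instance, and defines the rule $x\mapsto q_{L(x)}$. It *misses* $h$ at $x$ if $h(x)\notin L(x)$.

**Lemma 2** *Let $Z_1,\dots,Z_k$ be subsets of a finite set $Z$, with $k\ge2$, and let $N\ge|Z|+|\bigcap_aZ_a|$. Then $|Z_a|\le(1-1/k)N$ for some $a$.*

Proof. We have $\sum_a|Z_a|\le(k-1)|Z|+|\bigcap_aZ_a|\le(k-1)N$. □

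**Lemma 3** *Let $x_1,\dots,x_m$ be known in advance, with $m\ge d$. There is a procedure that names a safe list before each value $h(x_i)$ is revealed, and misses any $h\in H$ at most*
$$M(m)=Kd\ln(em2^K/d)$$
*times. Its lists depend only on the restriction of $H$ to the sequence, and on the positions and values of its earlier misses.*

Proof. A *box* of $V\subseteq H$ is a set $S$ of indices, with an unsafe set $B_k$ for each $k\in S$, such that $V$ realizes every pattern in $\prod_{k\in S}B_k$. Every nonempty $V$ has the empty box. A box gives a fitted sequence $(x_k,f_{B_k})_{k\in S}$, so $|S|\le d$. Thus there are at most $(em2^K/d)^d$ boxes. Let $N_i(V)$ count the boxes with $S\subseteq\{i,\dots,m\}$.

Start with $V=H$. In round $i$, let $V_a=\{h\in V:h(x_i)=a\}$ and name
$$B=\{a:N_{i+1}(V_a)>(1-1/K)N_i(V)\}.$$
After a miss, replace $V$ by $V_{h(x_i)}$. Otherwise leave $V$ unchanged.

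Suppose $B$ were unsafe. Then $|B|\ge2$. Any box on later indices common to all $V_a$, $a\in B$, extends to a box of $V$ with side $B$ at index $i$. Lemma 2 then contradicts the definition of $B$.

The count $N_i(V)$ never increases and is always at least 1. Each miss multiplies it by at most $1-1/K$. The bound follows. □

We will use this procedure in batch form. Given $s$ instances, their values, and a position $i$, define $L(x)$ to be the list named in round $i$ when $x_i$ is replaced by $x$. (If the values make $V$ empty, the list is empty.) Suppose the instances are drawn independently from a distribution and labeled by $h$. Averaging over positions gives
$$\mathbf E\min_i\ \mathbf{Pr}_x(L\text{ misses }h\text{ at }x)\le M(s)/s.\tag{2}$$

**Lemma 4** *For each distribution $\nu$ on $X$ and integer $j\ge1$, there is a random family $\mathcal L_j$ of list functions with $\ln|\mathcal L_j|\le CK^5dj^2$ such that, for every $h\in H$,*
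$$\mathbf E\min_{L\in\mathcal L_j}\nu(L\text{ misses }h)\le2\cdot4^{-j}.$$

Proof. Let $s=32K^3d$, so that $M(s)/s\le1/(4K)$, and let $T=4Kj$. Given $T$ list functions, define their *vote* at $x$ to be the set of actions omitted by fewer than $T/K$ of them. The vote is contained in one of the $T$ lists, so it is safe.

Draw a pool of $sT2^T4^j$ instances from $\nu$. Form a vote from each subsequence of length $sT$, cut into $T$ batches, with each labeling and each choice of positions. Let $\mathcal L_j$ be the resulting family. Its size is at most $\binom{sT2^T4^j}{sT}K^{sT}s^T$, which gives the stated bound.

Fix $h$ and build $T$ list functions in turn. Let $w(x)=2^{c(x)}$, where $c(x)$ counts the earlier functions that miss $h$ at $x$. Obtain the next batch by accepting successive pool instances with probability $w(x)/2^T$. Label it by $h$, and use the position that is best for the distribution proportional to $w\nu$.

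With an unlimited pool, (2) shows that the final mean of $w$ has expectation at most $(1+1/(4K))^T\le e^j$. The vote misses $h$ only where $w\ge2^{4j}$, so its expected miss probability is at most $(e/16)^j\le4^{-j}$. By Markov's inequality, the actual pool runs out with probability at most $4^{-j}$. □

## 4 Regret bounds in terms of the fitting dimension

Inequality (1) is one-sided, so two lists containing $h(x)$ can give very different losses. This prevents ordinary chaining. However, the two losses can differ greatly only if one of them is well below the target. The next lemma uses this gain to pay for the variance.

For a function $\phi$ and a sample of $2n$ examples, let $\hat{\mathbf E}'\phi$, $\hat{\mathbf E}''\phi$ and $\hat{\mathbf E}\phi$ be its means on the first half, the second half and the whole sample. Inside expectations, we identify a rule $g$ with its loss $l(y,g(x))$.

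**Lemma 5** *Assume the setting of section 3. Let $\mathcal R$ be a finite nonempty set of rules, $j\ge0$ an integer, and $0<\alpha\le1/12$. There is a learner using $2n-1$ examples such that for all $P$ and $h\in H$, writing $u=l(y,h(x))+\gamma$,*
$$\mathbf E\,\mathbf{er}_P(\hat g)\le\mathbf Eu+U+C\alpha(\rho+4^{-j})+C\,\frac{K^5d(j+1)^2+\ln|\mathcal R|}{\alpha n}.$$
*Here $U=\mathbf E\max_{g\in\mathcal R}(\hat{\mathbf E}''g-\hat{\mathbf E}'g)$ and $\rho=\min_{g\in\mathcal R}\mathbf E|g-u|$.*

Proof. We choose a rule using $n$ labeled examples and the multiset of $n$ further instances, and bound its expected mean loss on the second half. Taking the query instance as one of these further instances gives, by symmetry, a learner with the same expected error.

Let $\lambda_i=2^{i-j}\alpha$, and let $J>j$ be the largest index with $6\lambda_J\le1$. Put $\mathcal G_j=\mathcal R$. For $j<i\le J$, let $\mathcal G_i$ consist of the rules given by $\mathcal L_i$ in Lemma 4, with $\nu$ uniform on the $2n$ instances. Among all chains $g_j,\dots,g_k$ with $j<k\le J$ and $g_i\in\mathcal G_i$, minimize
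$$\hat{\mathbf E}'g_k+\sum_{i=j+1}^k\lambda_i\hat{\mathbf E}'|g_i-g_{i-1}|,\tag{3}$$
and output the last rule of the chain.

Pair the examples of the two halves. Condition on the unordered pairs and on the families $\mathcal G_i$, so that the swaps within pairs are independent and uniform. For $|\phi|\le1$ and $0<\lambda\le1$, let
$$Z=\hat{\mathbf E}''\phi-\hat{\mathbf E}'\phi-\lambda\hat{\mathbf E}'|\phi|.$$
A pair with values $z,z'$ contributes to $\mathbf Ee^{\theta nZ}$ a factor at most
$$e^{-\theta\lambda(|z|+|z'|)/2}\cosh\big(\tfrac32\theta|z-z'|\big)\le e^{(\frac94\theta^2-\frac12\theta\lambda)(|z|+|z'|)}.$$
This is at most 1 for $\theta=\lambda/5$. Hence the expected maximum of $Z_+$ over $F$ functions is at most $5\ln(F+1)/(\lambda n)$.

Apply this at each level to all differences $g_i-g_{i-1}$, and sum. The expected second-half loss is at most the expected minimum of (3), plus $U$, plus the last term in the statement.

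It remains to exhibit a good chain that does not depend on the swaps. Let $g_j$ attain $\rho$. For $i>j$, let $g_i$ come from the member of $\mathcal L_i$ that misses $h$ on the smallest fraction $\epsilon_i$ of the sample. Stop at the index $k>j$ that maximizes $\hat{\mathbf E}(u-g_k)$, and call this maximum $a$. By (1), $\hat{\mathbf E}(g_i-u)_+\le2\epsilon_i$. Therefore
$$a\ge-2\epsilon_J\qquad\text{and}\qquad\hat{\mathbf E}|g_i-u|\le a+4\epsilon_i.$$
The mean of (3) over the swaps is thus at most
$$\hat{\mathbf E}u-a+2\alpha\hat{\mathbf E}|g_j-u|+\sum_{i=j+1}^J3\lambda_i(a+4\epsilon_i).$$
Since $\sum3\lambda_i\le1$, the terms in $a$ total at most $2\epsilon_J$. The result follows from $\mathbf E\epsilon_i\le2\cdot4^{-i}$ and $4^{-J}\le144\alpha^24^{-j}$. □

**Theorem 1** *Assume $(A,\rho_l)$ is totally bounded, and let $K(\eta)$ be the size of its smallest $\eta$-cover. For all $\gamma$, $\eta>0$ and $m\ge1$,*
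$$\gamma^*\le R_m\le\gamma+3\eta+CK(\eta)^{5/2}\sqrt{\frac{\mathbf{fit}_\gamma(H)+1}{m}}.$$
*Consequently $\lim R_m=\gamma^*$, and $H$ is learnable if and only if $\mathbf{fit}_\gamma(H)<\infty$ for every $\gamma>0$.*

Proof. The lower bound is Lemma 1.

For finite $A$, apply Lemma 5 with a single rule in $\mathcal R$, $j=0$ and $\alpha=\sqrt{K^5d/n}$. Since $U=0$ and $\rho\le2$, this gives $R_m\le\gamma+C\sqrt{K^5d/m}$. That bound is trivial if $\alpha>1/12$ or $|\gamma|>1$.

In general, replace $A$ by an $\eta$-cover and round the hypotheses into it. Bayes risks and errors change by at most $\eta$. If the rounded space fits profiles $f_i$ of advantage greater than $\gamma+2\eta$, then $H$ fits the profiles $f_i+\eta$, which have advantage greater than $\gamma$ in the original problem. Now apply the finite case at scale $\gamma+2\eta$. □

Total boundedness cannot be dropped. For the discrete loss on infinitely many labels, $\mathbf{fit}_0$ is the Natarajan dimension, and [11] constructs an unlearnable space of Natarajan dimension 1.

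## 5 Ties in finite decision problems

From now on $Y$ and $A$ are finite, with $|A|=K$. The simplex of distributions on $Y$ is the union of the polytopes $\{p:l(p,a)=b(p)\}$, and $b$ is linear on each. Let $\mathcal V$ be the set of their vertices. Every $p$ then has a *vertex decomposition*
$$p=\sum_{v\in\mathcal V}\theta_vv,\qquad b(p)=\sum_{v\in\mathcal V}\theta_vb(v),$$
with convex weights $\theta_v$. Let $\mu$ be the smallest positive coordinate of a vertex. Let $\kappa\in(0,1]$ be a lower bound on the differences between distinct entries of $l$.

In a fitted sequence, each profile value can be rounded down to an entry of $l$. This preserves the fit and does not decrease the advantage. Only finitely many profiles remain, so $\mathbf{fit}_\gamma(H)$ is a right-continuous step function of $\gamma$. Hence $\mathbf{fit}_{\gamma^*}(H)<\infty$, and we use sections 3 and 4 with $\gamma=\gamma^*$.

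**Definition 3** A *tie* is a triple $(p,f^0,f^1)$ such that
$$b(p)-\mathbf E_pf^0=b(p)-\mathbf E_pf^1=\gamma^*$$
and $f^0,f^1$ differ somewhere on the support of $p$.

Ties $(p_i,f_i^0,f_i^1)$, $1\le i\le k$, are *realized on blocks of length $N$* if there are instances $x_{i1},\dots,x_{iN}$ for each $i$ such that, for every $\sigma\in\{0,1\}^k$, $H$ fits the $kN$ pairs $(x_{ij},f_i^{\sigma_i})$.

The *tie dimension* $t$ is the largest $k$ for which some $k$ ties are realized on blocks of every length.

Taking one instance from each block, with profile $\min(f_i^0,f_i^1)$, shows that $t\le\mathbf{fit}_{\gamma^*}(H)<\infty$.

**Theorem 2** *Let $Y$ and $A$ be finite. There is $c_l>0$, depending only on the loss, such that the following holds for every $H$.*

1. *If $t\ge1$, then*
$$c_l\sqrt t\le\liminf_{m\to\infty}\sqrt m\,(R_m-\gamma^*)\le\limsup_{m\to\infty}\sqrt m\,(R_m-\gamma^*)\le C\sqrt{Kt}.$$
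2. *If $t=0$, then $0\le R_m-\gamma^*=O(\log^3m/m)$, with a constant depending on $H$ and $l$.*

We give a few examples. For the discrete loss and a space of finite Natarajan dimension, $\gamma^*=0$ and $t$ is that dimension. Next, let $H$ be a binary VC class and allow the learner to abstain at a cost below $1/2$. The two labels are then never Bayes optimal together, so $t=0$.

For our last example, let $Y=\{1,2,3\}$. An action is a set of one or two labels, and its loss is 1 if it omits the outcome and 0 otherwise. Let $H=\{1,2\}^X\cup\{1,3\}^X$, with labels read as singletons. If $X$ is infinite, $H$ has infinite capacity, but $\gamma^*=0$ and $t=1$. The tie is between the profiles $(0,0,1)$ and $(0,1,0)$ at $p=(\frac12,\frac14,\frac14)$. If $X$ is finite, $t=0$. Thus the rate cannot be read from the values of $H$ at single instances.

*Proof of the lower bound in part 1.* Take $t$ ties realized on blocks of every length, and round their profiles down. The rounded profiles are fitted on arbitrarily long sequences, so their advantages are at most $\gamma^*$. Hence rounding changes nothing on the support of $p_i$. For the same reason, every vertex with positive weight in a decomposition of $p_i$ satisfies the equalities of Definition 3. One such vertex has a point of disagreement in its support. We may therefore assume $p_i\in\mathcal V$.

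Since $f_i^0-f_i^1$ has mean zero under $p_i$, it is at most $-\kappa$ at some outcome $y$ in the support and at least $\kappa$ at another, $y'$. Let $e_i$ be the point mass at $y$ minus that at $y'$. For $m\ge t/\mu$, put
$$\tau=\frac\kappa2\sqrt{\frac{\mu t}{8m}}\le\frac\mu2.$$
Draw $\sigma$ uniformly. Draw the outcomes in block $i$ independently from $p_i+(-1)^{\sigma_i}\tau e_i$, and let $P$ be uniform on the $tN$ resulting examples. By fitting $f_i^{\sigma_i}$ on block $i$, we see that the best hypothesis has expected error at most
$$\frac1t\sum_ib(p_i)-\gamma^*-\kappa\tau.$$

Reveal the sampled indices to the learner, and let $s_i$ be the posterior mean of $(-1)^{\sigma_i}$. At an unseen index in block $i$, its conditional expected loss is at least $b(p_i+\tau s_ie_i)\ge b(p_i)-\tau|s_i|$. The two outcome distributions have Kullback–Leibler divergence at most $16\tau^2/\mu$, and on average at most $m/t$ indices of the block are seen. Pinsker's inequality gives
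$$\mathbf E|s_i|\le\tau\sqrt{8m/(\mu t)}=\kappa/2.$$
Letting $N\to\infty$, we obtain $R_m\ge\gamma^*+\kappa\tau/2$. □

## 6 Fast rates when the tie dimension is zero

For a nonempty safe list $B$, let
$$\mathrm{gap}_B(p)=\mathbf E_pf_B+\gamma^*-b(p)\ge0.$$
Call $O\subseteq Y$ *tied for* $(B,B')$ if it is the support of some $p$ for which $(p,f_B,f_{B'})$ is a tie. Such a set has at least two elements.

**Lemma 6** *There is a constant $C_1$ such that for all nonempty safe $B,B'$ and all $p$,*
$$p\{f_B\ne f_{B'}\}\le C_1\Big(\mathrm{gap}_B(p)+\mathrm{gap}_{B'}(p)+\max_{O\text{ tied}}\ \min_{y\in O}p(y)\Big),$$
*where an empty maximum is zero.*

Proof. Take a vertex decomposition of $p$. The left side is at most the total weight of the vertices whose support meets $\{f_B\ne f_{B'}\}$. The gaps at $p$ are the weighted averages of the gaps at the vertices. So a vertex with a positive gap has weight at most a constant times the sum of the gaps at $p$. Each remaining vertex $v$ has a tied support $O$, and $\mu\theta_v\le\min_{y\in O}p(y)$. □

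*Proof of part 2 of Theorem 2.* Fix $x_1,\dots,x_m$. We will choose mixed actions $q_i$ sequentially so that, for every sequence of outcomes,
$$\sum_il(y_i,q_i)\le\min_{h\in H}\sum_il(y_i,h(x_i))+m\gamma^*+O(\log^3m).\tag{4}$$
Placing the query instance at a uniformly random position in the sample then gives the required learner.

*Experts.* For each $h$, run the procedure of Lemma 3 and replace each list that misses by $\{h(x_i)\}$. This yields a family $\mathcal L$ of at most $(mK+1)^{M(m)}$ sequences of nonempty safe lists. Thus $\ln|\mathcal L|=O(\log^2m)$. The sets
$$H_L=\{h\in H:h(x_i)\in L_i\text{ for all }i\}$$
are nonempty and cover $H$.

Say that $h\in H_L$ *slips* in round $i$ if $l(y_i,h(x_i))>f_{L_i}(y_i)$. Let $c_L$ be the least number of slips made so far by a member of $H_L$, and let $V_L$ be the set of members attaining it. In each round $c_L$ either rises by one or stays fixed. If it stays fixed, $V_L$ is replaced by those of its members that did not slip. Charge $L$ the loss
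$$\phi_L(y)=f_{L_i}(y)+\gamma^*+\kappa\cdot\mathbf 1[y\text{ raises }c_L].$$
The total charge is at most $\sum_il(y_i,h(x_i))+m\gamma^*$ for every $h\in H_L$.

*Double boxes.* Before round $i$, a *double box* for $(L,L')$ is a set $S\subseteq\{i,\dots,m\}$, with a set $O_k$ tied for $(L_k,L_k')$ at each $k\in S$, having the following property. For every pattern of outcomes in $\prod_{k\in S}O_k$, each of $V_L$ and $V_{L'}$ has a member that does not slip on $S$.

The indices sharing one value of $(L_k,L'_k,O_k)$ realize a tie on a block, once the two profiles are set to 1 outside $O_k$. There are finitely many such values, and $t=0$. Hence $|S|$ is bounded independently of the sequence. The number $N_i(L,L')$ of double boxes, including the empty one, therefore satisfies $0\le\ln N_i\le\Lambda$ for some $\Lambda=O(\log m)$ with $\Lambda\ge1$.

Fix the past and any distribution $p$ for $y_i$. Put
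$$G_L=\mathbf E_p\phi_L-b(p),\qquad\Gamma=(G_L+G_{L'})/\kappa,\qquad\Delta=\ln N_{i+1}-\ln N_i.$$
The sum of the two gaps is at most $\Gamma$. So is the probability that either counter rises. If neither rises, $\Delta\le0$. Thus $\mathbf E_p\Delta\le\Lambda\Gamma$.

Let $O$ be tied for $(L_i,L_i')$. If some outcome in $O$ raises a counter, then $\min_{y\in O}p(y)\le\Gamma$. Otherwise, a double box that survives every outcome in $O$ extends by the side $O$ at index $i$. Lemma 2 then gives an outcome in $O$ with $\Delta\le-1/|Y|$. In either case,
$$\min_{y\in O}p(y)\le\Gamma+|Y|(\Lambda\Gamma-\mathbf E_p\Delta).$$
Together with Lemma 6, this gives a constant $C_2\ge1$ such that
$$\mathbf E_p|\phi_L-\phi_{L'}|\le C_2(2\Lambda\Gamma-\mathbf E_p\Delta).\tag{5}$$
So any disagreement between two experts is paid for by excess loss or by a drop in the number of double boxes.

*The potential.* Let $\theta=\kappa/(4\Lambda)$ and $\eta=\theta/(4C_2)$. Let $T_L$ be the total charge to $L$ before round $i$, and let $w_L$ be proportional to $e^{-\eta T_L}$ with sum 1. Define
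$$\Phi_i=\frac1\eta\ln\sum_Le^{-\eta T_L}+\theta\sum_{L,L'}w_Lw_{L'}\ln N_i(L,L').$$
Write $\bar\phi$, $\bar G$ and $\bar\Delta$ for averages under $w$ or $w\times w$, and let
$$D(y)=\sum_{L,L'}w_Lw_{L'}|\phi_L(y)-\phi_{L'}(y)|.$$

The charges lie in an interval of length 2. Since $e^z\le1+z+z^2$ for $|z|\le1$, the first term of $\Phi_i$ changes by at most $-\bar\phi+2\eta D$. The weights move by at most $\eta e^{2\eta}D\le3\eta D$ in $\ell_1$ norm. Hence the second term changes by at most $\theta(\bar\Delta+6\eta\Lambda D)$.

Averaging (5) gives $\mathbf E_p\bar\Delta\le4\Lambda\bar G/\kappa-\mathbf E_pD/C_2$. Therefore
$$b(p)+\mathbf E_p(\Phi_{i+1}-\Phi_i)\le\Big(\frac{4\theta\Lambda}\kappa-1\Big)\bar G+\Big(2\eta+6\eta\theta\Lambda-\frac\theta{C_2}\Big)\mathbf E_pD\le0.$$
This holds for every $p$. By the minimax theorem, some mixed action $q_i$ satisfies $l(y_i,q_i)\le\Phi_i-\Phi_{i+1}$ for every outcome $y_i$. Summing, the total loss is at most the smallest total charge plus $\eta^{-1}\ln|\mathcal L|+\theta\Lambda$. This proves (4). □

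## 7 Regret bounds in terms of the tie dimension

It remains to prove the upper bound in part 1 of Theorem 2. In Lemma 5, the fitting dimension contributes little if $\mathcal R$ already contains a good approximation to $u$. We construct such a set whose complexity is controlled by $t$.

Let $Q=\{q_B:B\text{ safe}\}$, so that $|Q|\le2^K$. For $v\in\mathcal V$ and $q\in Q$, let $f_{v,q}$ equal $l(\cdot,q)-\gamma^*$ on the support of $v$ and 1 elsewhere. There are finitely many ties of the form $(v,f_{v,q},f_{v,q'})$. Choose $N$ so that no sequence of $t+1$ of them is realized on blocks of length $N$, and let $r=(t+1)N$.

Say that a rule $g$ is *matched* on $r$ examples if some $h\in H$ satisfies $l(y,h(x))+\gamma^*\le l(y,g(x))$ on each of them.

For a finite partition $\Pi$ of $X$, let $p_\Pi(x)$ be the conditional distribution of the outcome given the cell of $x$. Let $P_\Pi$ draw $x$ as $P$ does and then draw $y\sim p_\Pi(x)$. The distributions $P$ and $P_\Pi$ agree on functions of the cell and the outcome. The least error of a rule constant on cells is $\beta=\mathbf E\,b(p_\Pi(x))$. Let $\mathcal G$ be the set of $Q$-valued rules constant on cells.

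**Lemma 7** *For every $\delta>0$, a bounded number of examples suffices to construct a partition with a bounded number of cells such that, for each $P$ and $h\in H$, the following hold with probability at least $1-\delta$. The two bounds do not depend on $P$ or $h$.*

1. *Some list function constant on cells misses $h$ with probability at most $\delta$.*
2. *For every $g\in\mathcal G$, the probabilities that $g$ is matched under $P^r$ and under $P_\Pi^r$ differ by at most $\delta$.*

Proof. Draw batches of $s\ge\max(r,d)$ instances. Put $x,x'$ in the same cell of $\Pi_k$ if, for each of the first $k$ batches $w$, the space $H$ realizes the same set of patterns on $(w,x)$ as on $(w,x')$. Use $\Pi=\Pi_k$ with $k$ uniform in $\{1,\dots,k_0\}$.

The list functions in (2) built from the first batch are constant on cells. So, for large $s$, statement 1 holds with probability at least $1-\delta/2$.

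Let $\iota$ be the expectation of $\|p_{\Pi_{k+1}}(x)-p_{\Pi_k}(x)\|_1$ over $x$ and a fresh batch. For fixed batches, the functions $p_{\Pi_k}$ form a martingale whose squared $L^2$ increments sum to at most 1. Hence $\mathbf E\iota\le\sqrt{|Y|/k_0}$. For large $k_0$, we have $r\iota\le\delta$ with probability at least $1-\delta/2$.

Now change the distributions of the $r$ examples from $P$ to $P_\Pi$, one at a time. At each step, regard the other $r-1$ instances as part of the fresh batch. With the other examples fixed, whether $g$ is matched depends only on the outcome of the changing example and its cell in $\Pi_{k+1}$. Each step therefore changes the probability by at most $\iota$. □

**Lemma 8** *Suppose $t\ge1$. There is an integer $k$, $1\le k\le CKt$, such that for every $M$ and $\epsilon>0$ there is $\delta>0$, independent of $P$ and $\Pi$, with the following property. Suppose $g_1,\dots,g_M\in\mathcal G$ each have error at most $\beta+3\delta$ and are each matched with $P_\Pi^r$-probability at least $1-3\delta$. Then, outside a set $E$ with $P(E)\le\epsilon/2$, their loss functions have pseudo dimension at most $k$.*

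Proof. Generate $P_\Pi$ by drawing $x$, then a vertex $v$ according to a decomposition of $p_\Pi(x)$, then $y\sim v$. Call $(v,g_1(x),\dots,g_M(x))$ the *type* of the draw. Call a type *heavy* if its probability is at least $\pi=\epsilon/(2|\mathcal V||Q|^M)$.

We have $\mathbf E[l(v,g_j(x))-b(v)]\le3\delta$. The integrand takes values in a fixed finite set of nonnegative numbers. So for small $\delta$, every $g_j(x)$ is Bayes optimal at $v$ in every heavy type.

Regard $g_j$ as a function on heavy types, whose value is the restriction of $l(\cdot,g_j(x))$ to the support of $v$. We claim that this class has Natarajan dimension at most $t$. Otherwise there are $t+1$ heavy types, each with two distinct values, such that all $2^{t+1}$ choices occur. These define $t+1$ ties of the form $(v,f_{v,q},f_{v,q'})$.

With probability at least $\pi^r$, a sequence of $r$ draws consists of $N$ draws of each of these types, in order. By the choice of $N$, for these instances there are a choice $\sigma$ and a pattern of outcomes that violate the fit. We may take this pattern inside the supports, since other outcomes impose no constraint. It then occurs with conditional probability at least $\mu^r$. When it occurs, the rule $g_j$ realizing $\sigma$ is not matched. Thus $(\pi\mu)^r\le3M\delta$, which is false for small $\delta$. This proves the claim.

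Let $E$ consist of those $(x,y)$ for which no heavy type $(v,g_1(x),\dots,g_M(x))$ has $v(y)>0$. Then $P(E)=P_\Pi(E)\le\epsilon/2$.

If the losses shatter $k'\ge t$ points outside $E$, the class above has at least $2^{k'}$ patterns on $k'$ heavy types. A class with $|Q|$ values and Natarajan dimension at most $t$ has at most
$$\sum_{i\le t}\binom{k'}i\binom{|Q|}2^i\le(ek'|Q|^2/t)^t$$
patterns on $k'$ points [17]. Hence $k'\le CKt$. □

We use two standard facts about $[0,1]$-valued classes of pseudo dimension at most $k$. First, an $\epsilon$-separated subset in $L^1(P)$ has fewer than $2(\frac{2e}\epsilon\ln\frac{2e}\epsilon)^k$ members [16]. Second, the quantity $U$ of Lemma 5 is at most $C\sqrt{k/n}$, by chaining [21].

*Proof of the upper bound in part 1 of Theorem 2.* Fix $0<\epsilon<1$. Take $k$ from Lemma 8, let $M=\lceil2(4e/\epsilon)^{2k}\rceil$, and take the corresponding $\delta$. Let $\kappa'\in(0,1]$ be a lower bound on the nonzero values of $|l(y,q)-l(y,a)-\gamma^*|$ for $q\in Q$ and $a\in A$. Put $\delta_0=\min(\epsilon,\delta\kappa'/(5r))$.

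Let $\mathcal S_\delta$ be the set of $g\in\mathcal G$ that have error at most $\beta+\delta$ and are matched with $P^r$-probability at least $1-\delta$. The learner uses $4n+O(1)$ examples in four steps.

1. Construct the partition of Lemma 7 with parameter $\delta_0$.
2. Use $n$ examples to estimate errors, matching probabilities and $L^1(P)$ distances for the boundedly many rules constant on cells with values in $A\cup Q$. Except with probability $e^{-\Omega(n)}$, this gives a rule $g_0$ of error at most $\beta+\delta_0/2$, a set $\mathcal S$ with $\mathcal S_\delta\subseteq\mathcal S\subseteq\mathcal S_{2\delta}$, and all distances to within $\epsilon$. Form $\mathcal R$ by greedily selecting up to $M$ members of $\mathcal S$ at pairwise estimated distance greater than $2\epsilon$. If $\mathcal S$ is empty, let $\mathcal R=\{g_0\}$.
3. Run the learner of Lemma 5 with this $\mathcal R$, $j=\lceil\log_4(1/\epsilon)\rceil$ and $\alpha=(\epsilon n)^{-1/2}$, obtaining $\hat g$.
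4. On $n$ new examples, output $g_0$ if its empirical error is below that of $\hat g$ by more than $n^{-1/4}$. Otherwise output $\hat g$.

Except with probability $e^{-\Omega(\sqrt n)}$, the output has error at most
$$\min\big(\mathbf{er}_P(\hat g),\ \mathbf{er}_P(g_0)+2n^{-1/4}\big).$$
The failures in steps 2 and 4 contribute $o(n^{-1/2})$ uniformly in $P$, so we set them aside. Fix $h\in H$ and let $u=l(y,h(x))+\gamma^*$. There are three cases.

First, if $\beta<\mathbf Eu-\delta_0$, then the output has error at most $\mathbf Eu$ for large $n$.

Second, suppose $\beta\ge\mathbf Eu-\delta_0$ and the conclusions of Lemma 7 hold. The list function in that lemma gives $g^*\in\mathcal G$ with $\mathbf E(g^*-u)_+\le2\delta_0$. Since $\mathbf{er}_P(g^*)\ge\beta$, it follows that
$$\mathbf{er}_P(g^*)\le\beta+3\delta_0\qquad\text{and}\qquad\mathbf E|g^*-u|\le5\delta_0.$$
Hence $g^*$ and $u$ agree on all of $r$ random examples with probability at least $1-5r\delta_0/\kappa'\ge1-\delta$. So $g^*\in\mathcal S_\delta$.

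By statement 2 of Lemma 7, Lemma 8 applies to $\mathcal R$. Setting its loss functions to zero on $E$ leaves an $(\epsilon/2)$-separated class of pseudo dimension at most $k$. Thus $|\mathcal R|<M$, so the greedy selection was maximal. In Lemma 5 we therefore have $\rho\le3\epsilon+5\delta_0\le8\epsilon$. Treating $E$ separately, with the maximal inequality for $M$ functions, gives
$$U\le C\sqrt{k/n}+C\sqrt{\epsilon\ln M/n}.$$

Third, the conclusions of Lemma 7 may fail. This has probability at most $\epsilon$, and we still have $\rho\le2$ and $U\le C\sqrt{\ln M/n}$.

Applying Lemma 5 in the last two cases and averaging, we find that the expected error of the output is at most
$$\mathbf{er}_P(h)+\gamma^*+C\sqrt{\frac kn}+C\sqrt{\frac\epsilon n}\,\big(K^5d(j+1)^2+\ln M\big)+o(n^{-1/2}).$$
Both $j$ and $\ln M$ grow only logarithmically in $1/\epsilon$. Let $n\to\infty$ and then $\epsilon\to0$. Since $k\le CKt$, the result follows. □

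## 8 Conclusion

For totally bounded decision spaces, the fitting dimension determines the regret that can be achieved in the limit. For finite decision problems, the tie dimension determines the order of the sample size needed to approach that limit, or else certifies a rate of nearly $1/m$.

Several limitations remain. First, the learner may use mixed actions and rules outside $H$. We do not characterize learning when the output must belong to $H$.

Second, the upper bound in part 1 of Theorem 2 is asymptotic, and the sample size at which it takes effect depends on $H$. Theorem 1 gives a bound at every sample size, but in terms of the fitting dimension, which can be larger. We have not optimized the dependence on $K$ or the power of the logarithm in part 2.

Finally, the gap between the two rates is special to finite decision problems. With a continuum of actions and squared loss, intermediate exponents occur [20]. A classification of the rates for all totally bounded decision spaces remains open.
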